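# A SPECTRAL DECOMPOSITION FOR CONTINUOUS HOMOGENEOUS MAPS WITH MONOTONE ITERATES AND COUNTABLE SPECTRUM

Claude

*Autonomous unpublished manuscript*

1\. The closest-point map on a closed convex cone is monotone and idempotent, so all of its iterates are monotone. In this note we prove a converse. Let $T$ be a continuous, positively homogeneous map of a real Hilbert space into itself, with only countably many nonnegative approximate eigenvalues. If all the iterates of $T$ are monotone, then the eigenvectors belonging to each eigenvalue form a convex cone, every vector is the orthogonal sum of its closest points in these cones, and $T$ multiplies each term of the sum by the corresponding eigenvalue.

No symmetry, differentiability or Lipschitz condition is assumed. That $T$ is the Lipschitz gradient of a convex function is part of the conclusion. The countability hypothesis follows from the others when $T$ differs from a multiple of the identity by a compact map, and hence in finite dimensions. We leave the case of uncountable spectrum open.

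2\. Throughout, $H$ is a real Hilbert space. A map $T:H\to H$ is *monotone* if $\langle x-y,Tx-Ty\rangle\ge 0$ for all $x,y$, and *totally monotone* if each iterate $T^n$ is monotone. It is *homogeneous* if $T(tx)=tTx$ for $t\ge0$. For a continuous homogeneous map, $M=\sup_{\|x\|\le1}\|Tx\|$ is finite, and the *spectrum*

$$\sigma(T)=\Big\{\lambda\ge0:\ \inf_{\|x\|=1}\|Tx-\lambda x\|=0\Big\}$$

is a closed subset of $[0,M]$. A *cone* will always be nonempty, closed and convex. We write $P_K$ for the closest-point map on a cone $K$, and $K^\circ=\{z:\langle z,y\rangle\le0\text{ for all }y\in K\}$ for its polar.

Nashed [**11**] used the monotonicity of the closest-point map $P$ on a convex set to solve $x+Px=u$ by iteration. He also noticed that the solution is $u-P(u/2)$, just as it would be for a linear orthogonal projection. Zarantonello [**14**] constructed a class of operators with such a linear calculus by integrating families of closest-point maps on cones. He characterized a single closest-point map by a gradient identity, and he determined when a sum of such maps on cones is again one; see also Bauschke, Bui and Wang [**1**]. Expansions in nonlinear eigenvectors have been obtained for subdifferentials of certain one-homogeneous functionals in [**2**], [**3**]. In these theories the operator has a potential from the outset.

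For linear operators, symmetry can be deduced from positivity. The following result is due to DePrima and Richard [**5**]; see Johnson [**6**] for matrices and Stanković [**13**] for recent refinements.

THEOREM 1. *A bounded linear operator $T$ on a complex Hilbert space is positive and self-adjoint if $\operatorname{Re}\langle T^nx,x\rangle\ge0$ for all $x$ and all $n\ge1$.*

Theorem 3 below is a nonlinear counterpart for countable spectrum. We know of no earlier nonlinear version, and we make no use of Theorem 1.

The following standard facts will be needed.

(A) (Moreau [**9**].) Call $(y,z)$ a *$K$-pair* if $y\in K$, $z\in K^\circ$ and $\langle y,z\rangle=0$. Each $x$ is the sum of exactly one $K$-pair, namely $y=P_Kx$, $z=P_{K^\circ}x$.

(B) If cones $K_j$ decrease with intersection $K$, or increase with union dense in $K$, then $P_{K_j}x\to P_Kx$ for each $x$.

(C) (Minty [**8**].) If $W:H\to H$ is continuous and monotone, then $I+W$ is bijective and its inverse is nonexpansive. If $v_j\to v$ weakly and $Wv_j\to x$ in norm, then $Wv=x$. Note also that if $W0=0$ and $y+Wy=x$, then $\|y\|^2+\|Wy\|^2\le\|x\|^2$.

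Let $\Lambda\subset[0,\infty)$ be bounded and countable. Cones $E_\lambda$, $\lambda\in\Lambda$, with closest-point maps $Q_\lambda$, form a *conical decomposition* of $H$ if for every $x$ the vectors $Q_\lambda x$ are pairwise orthogonal and $x=\sum Q_\lambda x$. For a bounded function $g\ge0$ on $\Lambda$ we put $[g]x=\sum g(\lambda)Q_\lambda x$. The next lemma is the discrete case of Zarantonello's calculus, and we include its proof.

LEMMA 1. *In a conical decomposition, $E_\lambda\subset E_\mu^\circ$ for $\lambda\ne\mu$, and $[g][h]=[gh]$. The map $[g]$ has Lipschitz constant at most $\sup g$ and is the gradient of the convex function $\frac12\sum g(\lambda)\|Q_\lambda x\|^2$. In particular it is monotone.*

PROOF. If $e\in E_\lambda$ then $Q_\lambda e=e$, so for $\mu\ne\lambda$ we have $Q_\mu e=0$, that is, $e\in E_\mu^\circ$. It follows from (A) that whenever $x$ is a sum of pairwise orthogonal vectors $e_\lambda\in E_\lambda$, we have $e_\lambda=Q_\lambda x$. This gives $[g][h]=[gh]$.

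Let $d_\lambda=Q_\lambda x-Q_\lambda x'$. For $\lambda\neq\mu$,

$$\langle d_\lambda,d_\mu\rangle=-\langle Q_\lambda x,Q_\mu x'\rangle-\langle Q_\lambda x',Q_\mu x\rangle\ge0,$$

and hence $\|\sum g(\lambda)d_\lambda\|\le(\sup g)\|\sum d_\lambda\|$. Finally, $\frac12\|Q_\lambda x\|^2=\frac12\operatorname{dist}(x,E_\lambda^\circ)^2$ is convex with gradient $Q_\lambda$. The assertion about $[g]$ follows on integrating term by term along segments.

Now let $T$ be continuous, homogeneous and totally monotone. An *orbit* is a sequence with $x_{k+1}=Tx_k$, indexed by the integers $k\ge k_0$ or by all integers. In the latter case it is *two-sided*. Total monotonicity says that any two orbits satisfy

$$\langle x_i-x_i',\,x_j-x_j'\rangle\ge0. \tag{1}$$

Taking $x'_k=0$ gives $\langle x_i,x_j\rangle\ge0$. Replacing $x'_k$ by $tx_k'$ and minimizing over $t\ge 0$ gives

$$\langle x_i,x_j'\rangle+\langle x_i',x_j\rangle\le2\langle x_i,x_j\rangle^{1/2}\langle x_i',x_j'\rangle^{1/2}. \tag{2}$$

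LEMMA 2. *Let $(x_k)$ be an orbit, let $\lambda>0$, and put $u_k=\lambda^{-k}x_k$.*

(a) *If $0\le j\le n$, then $\|u_j\|\le4\max\{\|u_0\|,\|u_n\|\}$.*

(b) *If $i\le j\le k$, then $\|u_k-u_i\|^2\ge\|u_k-u_j\|^2+\|u_j-u_i\|^2$.*

(c) *If the orbit is two-sided and $\|x_k\|\le c^{|k|+1}$ for some $c\ge1$, then $\liminf_{n\to\infty}\rho^{-n}\langle x_{-n},x_n\rangle=0$ for every $\rho>1$.*

PROOF. Applying (2) to the shifted orbit $x_k'=x_{k+p}$, we obtain for $0\le p\le j-i$

$$\langle x_i,x_j\rangle+\langle x_{i+p},x_{j-p}\rangle\le2\langle x_i,x_{j-p}\rangle^{1/2}\langle x_{i+p},x_j\rangle^{1/2}. \tag{3}$$

Both terms on the left are nonnegative.

(a) Keep the second term of (3), take $j-i=2p$, and use Schwarz's inequality. This gives $\|u_l\|^2\le4\|u_{l-p}\|\,\|u_{l+p}\|$. Choose $l$ to maximize $\|u_l\|$ over $0\le l\le n$, and take $p=\min\{l,n-l\}$.

(b) Inequality (1) with $x_k'=\lambda^{-1}x_{k+1}$ shows that any two of the increments $u_{k+1}-u_k$ have nonnegative inner product.

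(c) Keeping the first term of (3), we get by induction on $q$

$$\langle x_i,x_{i+qp}\rangle\le2^q\prod_{s=0}^q\|x_{i+sp}\|^{2\beta_s},\qquad\beta_s=2^{-q}\binom qs.$$

Take $n=p^2$, $i=-n$ and $q=2p$. The binomial variance is $p/2$, so $\sum\beta_s|s-p|\le p^{1/2}$. Therefore

$$\langle x_{-n},x_n\rangle\le4^p\,c^{\,2+2p^{3/2}},$$

and the logarithm of the right side is $o(n)$.

3\. **A decomposition into eigenvectors.** In this section and the next, unless stated otherwise, $T$ is continuous, homogeneous and totally monotone, and $\sigma=\sigma(T)$ is countable. Theorem 2 will show that every vector is an orthogonal sum of eigenvectors.

As in the linear argument of Lengyel and Stone [**7**], we sort vectors by the growth of their orbits. For $\lambda\ge0$ let

$$K_\lambda=\{x:\ \|T^nx\|\le4\lambda^n\|x\|\text{ for all }n\ge1\}.$$

Lemma 2(a), applied with numbers slightly larger than $\lambda$, shows that

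$$x\in K_\lambda\iff\limsup\|T^nx\|^{1/n}\le\lambda. \tag{4}$$

Thus $K_\lambda$ is closed and invariant under $T$, $K_\lambda=\bigcap_{\mu>\lambda}K_\mu$, and $K_\lambda=H$ for $\lambda\ge M$. For $\lambda>0$ let $K_{\lambda-}$ be the closure of $\bigcup_{\nu<\lambda}K_\nu$, and put $K_{0-}=\{0\}$. We call $\lambda>0$ *regular* if $K_{\lambda-}=K_\lambda$.

LEMMA 3. (a) *Each $K_\lambda$ is convex, so that $K_\lambda$ and $K_{\lambda-}$ are cones.*

(b) *$K_\lambda$ is constant on every open interval contained in $(0,\infty)\setminus\sigma$. In particular, the regular numbers are dense in $(0,\infty)$.*

(c) *If $\lambda$ is regular, then $(I+\lambda^{-n}T^n)^{-1}x\to P_{K_\lambda}x$ for every $x$.*

PROOF. Let $\lambda,c>0$ and $B_k=\{w:\|w\|\le c,\ \|T^kw\|\le c\lambda^k\}$. We first show that

$$\bigcap_{k\ge1}\overline{\operatorname{conv}}\,B_k\subset K_\lambda. \tag{5}$$

Let $y$ belong to the left side, let $\mu>\lambda$, and solve $v_k+\mu^{-k}T^kv_k=y$. For $w\in B_k$, monotonicity gives

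$$\langle y-v_k,w-v_k\rangle\le\mu^{-k}\langle T^kw,w-v_k\rangle\le c(\lambda/\mu)^k(c+\|y\|).$$

The left side is affine in $w$, so the same bound holds for $w=y$. Hence $v_k\to y$. By (C) and Lemma 2(a), $\|T^jv_k\|\le4\mu^j\|y\|$ for $j\le k$. By continuity $y\in K_\mu$. Since $\mu>\lambda$ was arbitrary, (5) follows.

(a) Any two points of $K_\lambda$ lie in all the $B_k$ if $c$ is large, so (5) gives convexity for $\lambda>0$. The set $K_0$ is the intersection of these cones.

(b) Let $\lambda>0$ lie outside $\sigma$, so that $\|\lambda^{-1}Tx-x\|\ge\varepsilon\|x\|$ for some $\varepsilon>0$ and all $x$. We use a summation argument in the manner of Datko [**4**]. Let $x\in K_\lambda$ and $u_k=\lambda^{-k}T^kx$. Since $u_k\in K_\lambda$, we have $\|u_n\|\le4\|u_k\|$ for $k\le n$. By Lemma 2(b),

$$\frac{n\varepsilon^2}{16}\|u_n\|^2\le\sum_{k<n}\|u_{k+1}-u_k\|^2\le\|u_n-u_0\|^2\le25\|x\|^2.$$

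Hence there is an $n$ such that $\|T^nx\|\le\frac12\lambda^n\|x\|$ on $K_\lambda$. By (4), $K_\lambda=K_\nu$ with $\nu=2^{-1/n}\lambda<\lambda$.

Now for any $\mu$, the set $\{\nu:K_\nu=K_\mu\}$ has a least element, because $K_\nu=\bigcap_{\nu'>\nu}K_{\nu'}$. By what was just proved, this element lies in $\sigma\cup\{0\}$. This gives (b).

(c) Put $y_n=(I+\lambda^{-n}T^n)^{-1}x$ and $p=P_{K_\lambda}x$. By (C) and Lemma 2(a), $\|T^ky_n\|\le4\lambda^k\|x\|$ for $0\le k\le n$. By (5), every weak cluster point of $(y_n)$ lies in $K_\lambda$. Therefore $\limsup\langle x-p,y_n-p\rangle\le0$.

If $w\in K_\nu$ with $\nu<\lambda$, then

$$\langle x-y_n,w-y_n\rangle\le\lambda^{-n}\langle T^nw,w-y_n\rangle\to0.$$

Since $\lambda$ is regular, $p$ is a limit of such vectors $w$, and so $\limsup\langle x-y_n,p-y_n\rangle\le0$. The identity

$$\|y_n-p\|^2=\langle x-y_n,p-y_n\rangle+\langle x-p,y_n-p\rangle$$

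completes the proof.

Let $\mathcal K$ denote the chain of all the cones $K_\lambda$ and $K_{\lambda-}$.

LEMMA 4. *Let $K,K'\in\mathcal K$.*

(a) *If $(y,z)$ is a $K$-pair, then so are $(Ty,z)$ and $(y,Tz)$.*

(b) *$K$ and $K^\circ$ are invariant under $T$ and under $(I+tT^n)^{-1}$ for $t>0$, $n\ge1$.*

(c) *If $x\in K'$, then $x-P_Kx\in K'$.*

(d) *Suppose that $C=K'\cap K^\circ$ is contained in $K_{\lambda-}^\circ$, where $\lambda>0$. Then each $x_0\in C$ lies on a two-sided orbit in $C$ with $\|x_{-n}\|\le4\lambda^{-n}\|x_0\|$ for $n\ge0$.*

PROOF. Parts (a) and (c) are trivial for $K=\{0\}$. Every other member of $\mathcal K$ is a monotone limit of cones $K_\nu$ with $\nu$ regular. By (B) and the continuity of $T$, it suffices to prove (a) and (c) for $K=K_\nu$. Write $R_n=(I+\nu^{-n}T^n)^{-1}$.

(a) By Lemma 3(c), $y_n=R_n(y+z)\to y$ and $z_n=\nu^{-n}T^ny_n\to z$. By homogeneity,

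$$y_n=R_{n+1}(y_n+\nu^{-1}Tz_n),\qquad\nu^{-1}Ty_n=R_{n-1}(\nu^{-1}Ty_n+z_n).$$

The maps $R_n$ are nonexpansive, so in the limit $y=P_K(y+\nu^{-1}Tz)$ and $\nu^{-1}Ty=P_K(\nu^{-1}Ty+z)$. This is (a).

(b) Invariance under $T$ follows from (a) with $y=0$ or $z=0$. Suppose that $v+tT^nv=x\in K^\circ$, and write $v=y+z$ with $(y,z)$ a $K$-pair. By monotonicity and (a), $\langle T^nv,y\rangle\ge\langle T^nz,y\rangle=0$. Hence $0\ge\langle x,y\rangle\ge\|y\|^2$, and $v\in K^\circ$. The argument for $K$ is the same, with $y$ and $z$ interchanged.

(c) By (b), $x-R_nx=\nu^{-n}T^nR_nx\in K'$. Let $n\to\infty$.

(d) Let $z\in C$ and let $\nu<\lambda$ be regular. Then $y_m=R_mz\to0$ and $z_m=\nu^{-m}T^my_m\to z$. Lemma 2(a), applied to the orbit of $y_m$, gives $\|z_m\|\le4\max\{\|y_m\|,\nu^{-n}\|T^nz_m\|\}$. Letting $m\to\infty$ and then $\nu\uparrow\lambda$, we get

$$\|z\|\le4\lambda^{-n}\|T^nz\|\qquad(z\in C). \tag{6}$$

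For $\varepsilon>0$, the solution of $\varepsilon v_\varepsilon+Tv_\varepsilon=x_0$ lies in $C$ by (b), and $\|Tv_\varepsilon\|\le\|x_0\|$. By (6) the $v_\varepsilon$ are bounded, so $Tv_\varepsilon\to x_0$ as $\varepsilon\to0$. By (C), a weak cluster point $x_{-1}\in C$ satisfies $Tx_{-1}=x_0$. Repeating this step gives the orbit, and (6) gives the estimate.

THEOREM 2. *Let $T$ be continuous, homogeneous and totally monotone, with countable spectrum. Put $E_\lambda=K_\lambda\cap K_{\lambda-}^\circ$. Then $Tx=\lambda x$ for $x\in E_\lambda$, and the cones $E_\lambda$, $\lambda\in\sigma(T)$, form a conical decomposition of $H$.*

PROOF. The first assertion is clear for $\lambda=0$. Let $\lambda>0$ and $x_0\in E_\lambda$. By Lemma 4(d), $x_0$ lies on a two-sided orbit for which $u_k=\lambda^{-k}x_k$ is bounded. By Lemma 2(b), $u_k$ converges to some $p$ as $k\to\infty$ and to some $q$ as $k\to-\infty$. By continuity, $Tp=\lambda p$ and $Tq=\lambda q$.

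Apply (1) with $x_k'=t\lambda^kp$ and let $i\to-\infty$, $j\to\infty$. We get

$$(1-t)\langle q-tp,p\rangle\ge0\qquad(t\ge0),$$

whence $\langle q,p\rangle=\|p\|^2$. In the same way $\langle q,p\rangle=\|q\|^2$. Thus $p=q$. By Lemma 2(b), $\|u_1-u_0\|\le\|u_k-u_{-k}\|\to0$, and so $Tx_0=\lambda x_0$. In particular $E_\lambda=\{0\}$ for $\lambda\notin\sigma$.

Next let $\{0\}=K^0\subset K^1\subset\dots\subset K^r$ be members of $\mathcal K$. We claim that every $x\in K^r$ is an orthogonal sum

$$x=e_1+\dots+e_r,\qquad e_i\in K^i\cap(K^{i-1})^\circ. \tag{7}$$

Write $x=y+e_r$, where $(y,e_r)$ is a $K^{r-1}$-pair. By Lemma 4(c), $e_r\in K^r$. By induction, $y=e_1+\dots+e_{r-1}$. The numbers $\langle e_i,e_r\rangle$, $i<r$, are nonpositive and have sum zero, so they all vanish. This proves (7). By (A), $e_1+\dots+e_i=P_{K^i}x$, and $e_i$ is the closest point to $x$ in $K^i\cap(K^{i-1})^\circ$.

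Fix $x\in H$ and let $Q_\lambda=P_{E_\lambda}$. By (7), the vectors $Q_\lambda x$ are pairwise orthogonal, and $F(\lambda)=\|P_{K_\lambda}x\|^2$ is nondecreasing with jump $\|Q_\lambda x\|^2$ at $\lambda$. (We set $F(0-)=0$.) By (B), $F$ is right continuous. The measure $dF$ has total mass $\|x\|^2$, and by Lemma 3(b) it is carried by the countable set $\sigma\cup\{0\}$. Hence $\sum\|Q_\lambda x\|^2=\|x\|^2$. Since $\langle x,Q_\lambda x\rangle=\|Q_\lambda x\|^2$, we conclude that $x=\sum Q_\lambda x$.

4\. **A spectral theorem.** Because $T$ is nonlinear, Theorem 2 does not yet tell us how $T$ acts on a sum of eigenvectors. We shall show in Theorem 3 that $T$ coincides with

$$A=\sum\lambda Q_\lambda.$$

For an interval $\Delta\subset[0,\infty)$, possibly a single point, put

$$P_\Delta=\sum_{\lambda\in\Delta}Q_\lambda,\qquad H_\Delta=\{x:Q_\lambda x=0\text{ for }\lambda\notin\Delta\}.$$

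Each $E_\lambda$ is contained either in a given $K\in\mathcal K$ or in its polar. By (A) and Theorem 2, therefore,

$$H_{[0,\lambda]}=K_\lambda,\quad H_{[0,\lambda)}=K_{\lambda-},\quad H_{(\lambda,\infty)}=K_\lambda^\circ,\quad H_{[\lambda,\infty)}=K_{\lambda-}^\circ.$$

So every $H_\Delta$ is a cone of the form $K'\cap K^\circ$. It is invariant under the maps $[g]$ of Lemma 1, and these include $A^n$ and $(I+tA^n)^{-1}$ for $t>0$. Vectors from cones $H_\Delta$ with disjoint intervals have nonpositive inner product.

Call $\Delta$ *good* if $T=A$ on $H_\Delta$. In that case $(A^kw)_{k\ge0}$ is an orbit of $T$ for every $w\in H_\Delta$. The main step is to join two good intervals, and for this we need two lemmas.

LEMMA 5. *Let $\Delta_1,\Delta_2$ be disjoint good intervals. Let $(x_k)$ be an orbit with $x_k=y_k+z_k$, where $y_k=P_{\Delta_1}x_k$ and $z_k=P_{\Delta_2}x_k$. Let $\mu>0$, and suppose that either*

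(i) *$\mu\in\Delta_2$ and $\liminf_{N\to\infty}\mu^{-N}\|y_N\|=0$, or*

(ii) *the orbit is two-sided, $\mu\in\Delta_1$ and $\liminf_{N\to\infty}\mu^N\|z_{-N}\|=0$.*

*Then $\mu^{-k}Q_\mu x_k$ is independent of $k$.*

PROOF. Fix $k$. We let $N\to\infty$ along a sequence, independent of $k$, which realizes the lower limit.

(i) Put $n=N-k$ and $t=\mu^{-n}$. Let $w\in H_{\Delta_2}$ solve $w+tA^nw=z_k+tz_N$, and put

$$h=w-z_k=t(z_N-A^nw).$$

Since $A^nw=T^nw$, monotonicity gives

$$0\le t\langle x_k-w,\,x_N-A^nw\rangle=\langle y_k-h,\,ty_N+h\rangle.$$

Also $\langle y_k,h\rangle=\langle y_k,w\rangle\le0$. Hence $\|h\|^2\le t\|y_N\|(\|y_k\|+\|h\|)$, and $h\to0$.

The map $Q_\mu$ is nonexpansive, and $Q_\mu(tA^nw)=Q_\mu w$. Therefore both $Q_\mu x_k$ and $tQ_\mu x_N$ lie within $\|h\|$ of $Q_\mu w$. It follows that $\mu^{-k}Q_\mu x_k=\lim\mu^{-N}Q_\mu x_N$.

(ii) Put $n=N+k$ and $s=\mu^n$. Let $w\in H_{\Delta_1}$ solve $sw+A^nw=sy_{-N}+y_k$, and put

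$$h=A^nw-y_k=s(y_{-N}-w).$$

Then

$$0\le s\langle x_{-N}-w,\,x_k-A^nw\rangle=\langle sz_{-N}+h,\,z_k-h\rangle,$$

and $\langle h,z_k\rangle=\langle A^nw,z_k\rangle\le0$. Hence $\|h\|^2\le s\|z_{-N}\|(\|z_k\|+\|h\|)$, and $h\to0$. Both $Q_\mu x_k$ and $sQ_\mu x_{-N}$ lie within $\|h\|$ of $sQ_\mu w$. So $\mu^{-k}Q_\mu x_k=\lim\mu^NQ_\mu x_{-N}$.

LEMMA 6. *Let the interval $\Delta$, with $\inf\Delta>0$, be the union of two disjoint good intervals. Then $\Delta$ is good.*

PROOF. Denote the two intervals by $\Delta_1$ and $\Delta_2$, from left to right, and let $\lambda$ be their common end point. Let $x_0\in H_\Delta$. By Lemma 4(d), $x_0$ lies on a two-sided orbit in $H_\Delta$ to which Lemma 2(c) applies. Define $y_k$ and $z_k$ as in Lemma 5. We claim that

$$\lambda^{-n}\|y_n\|\le4\langle x_{-n},x_n\rangle^{1/2},\qquad\lambda^n\|z_{-n}\|\le4\langle x_{-n},x_n\rangle^{1/2}. \tag{8}$$

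Write $u=x_{-n}$, $v=x_n$ and $m=\langle u,v\rangle$. If $w$ lies in $H_{\Delta_1}$ or in $H_{\Delta_2}$, then (2), applied to the orbit $x_k'=A^{k+n}w$, gives

$$\langle u,A^{2n}w\rangle+\langle w,v\rangle\le2\sqrt m\,\|A^nw\|.$$

For general $w\in H_\Delta$, apply this to $P_{\Delta_1}w$ and to $P_{\Delta_2}w$ and add. We obtain

$$\langle u,A^{2n}w\rangle+\langle w,v\rangle\le2\sqrt{2m}\,\|A^nw\|. \tag{9}$$

Now let $t=\lambda^{-2n}$ and let $w\in H_\Delta$ solve $w+tA^{2n}w=u+tv$. Put $h=w-u=t(v-A^{2n}w)$ and $a=\|A^nw\|$. Since $\langle w,A^{2n}w\rangle=a^2$, (9) yields

$$-\|h\|^2/t=\langle u-w,\,v-A^{2n}w\rangle\ge m-2\sqrt{2m}\,a+a^2.$$

In other words,

$$\|h\|^2/t+(a-\sqrt{2m})^2\le m.$$

Thus $\|h\|\le\lambda^{-n}\sqrt m$ and $a\le3\sqrt m$. The maps $P_{\Delta_i}$ are nonexpansive, so

$$\|y_n\|\le\|P_{\Delta_1}A^{2n}w\|+\|h\|/t\le\lambda^n(a+\sqrt m),$$

$$\|z_{-n}\|\le\|P_{\Delta_2}w\|+\|h\|\le\lambda^{-n}(a+\sqrt m).$$

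This proves (8).

By (8) and Lemma 2(c), condition (i) of Lemma 5 holds for every $\mu>\lambda$ in $\Delta$, and condition (ii) holds for every $\mu<\lambda$ in $\Delta$. Hence $Q_\mu x_k=\mu^kQ_\mu x_0$ for all $k$ and all $\mu\ne\lambda$.

It remains to consider $\mu=\lambda$. If $\lambda\in\Delta_2$, then

$$\lambda^{-2N}\|y_N\|^2=\sum_{\mu<\lambda}(\mu/\lambda)^{2N}\|Q_\mu x_0\|^2\to0,$$

so (i) holds for $\mu=\lambda$. If $\lambda\in\Delta_1$, then $\lambda^N\|z_{-N}\|\to0$ in the same way, and (ii) holds. Thus $Q_\mu x_1=\mu Q_\mu x_0$ for every $\mu$, that is, $Tx_0=Ax_0$.

THEOREM 3. *Let $T$ be a continuous homogeneous map of a real Hilbert space $H$ into itself, and suppose that $\sigma(T)$ is countable. The following are equivalent.*

(a) *All the iterates of $T$ are monotone.*

(b) *There is a conical decomposition $E_\lambda$, $\lambda\in\sigma(T)$, of $H$, with closest-point maps $Q_\lambda$, such that*

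$$Tx=\sum_{\lambda\in\sigma(T)}\lambda\,Q_\lambda x\qquad(x\in H). \tag{10}$$

*When these hold, $E_\lambda=\{x:Tx=\lambda x\}$, and $T$ is Lipschitz and is the gradient of the convex function $\frac12\langle Tx,x\rangle$. For each $u\in H$, the unique solution of $x+Tx=u$ is*

$$x=\sum_{\lambda\in\sigma(T)}(1+\lambda)^{-1}Q_\lambda u. \tag{11}$$

PROOF. If (b) holds, then (a) and the final assertions follow from Lemma 1.

Assume (a), and take the decomposition of Theorem 2. Single points are good by that theorem. An interval which misses $\sigma$ is good, because its cone is $\{0\}$. A subinterval of a good interval is good. The union $\Delta$ of an increasing sequence of good intervals $\Delta_j$ is good, because $P_{\Delta_j}x\to x$ for $x\in H_\Delta$, and $T$ and $A$ are continuous.

Let $Z$ be the set of those $\lambda>0$ which are not interior to any good interval. A compact interval in $(0,\infty)\setminus Z$ can be cut into finitely many good intervals, and so is good by Lemma 6. Hence every open interval in $(0,\infty)\setminus Z$ is good.

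The set $Z$ is closed in $(0,\infty)$ and is contained in the countable set $\sigma$. If it is not empty, then by Baire's theorem it has an isolated point $\lambda$. For small $\varepsilon>0$ the intervals $(\lambda-\varepsilon,\lambda)$, $\{\lambda\}$ and $(\lambda,\lambda+\varepsilon)$ are then good. By Lemma 6 their union is good, which contradicts $\lambda\in Z$. Thus $Z$ is empty and $(0,\infty)$ is good.

Finally let $x\in H$. If $e\in E_0=K_0$, then $\langle Tx,x-te\rangle\ge0$ for all $t\ge0$ by monotonicity. Hence $Tx\in E_0^\circ$, that is, $Q_0Tx=0$. Apply Lemma 5(i) to the orbit of $x$, with $\Delta_1=\{0\}$ and $\Delta_2=(0,\infty)$. Here $y_N=0$ for $N\ge1$, and so $Q_\mu Tx=\mu Q_\mu x$ for all $\mu>0$. This proves (10).

When $T$ is the closest-point map on a cone, (11) reduces to Nashed's formula $x=u-P(u/2)$.

5\. **Compact maps.** A map is *compact* if it sends bounded sets to relatively compact sets. For such maps we obtain a Hilbert–Schmidt expansion with no hypothesis on the spectrum.

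THEOREM 4. *Let $T$ be continuous, homogeneous and totally monotone, and suppose that $T-cI$ is compact for some real $c$. Then $\sigma(T)$ has no accumulation point other than possibly $c$, and all the conclusions of Theorem 3 hold. If $\dim H=d<\infty$, then $T$ has at most $2d$ eigenvalues.*

PROOF. Let $\lambda\in\sigma(T)$, $\lambda\ne c$, and choose unit vectors with $Tx_j-\lambda x_j\to0$. Since $(\lambda-c)x_j=(T-cI)x_j+o(1)$, a subsequence converges to a unit eigenvector $e_\lambda$.

For unit eigenvectors with eigenvalues $0\le\lambda<\mu$, (2) gives

$$(\lambda^n+\mu^n)\langle e_\lambda,e_\mu\rangle\le2(\lambda\mu)^{n/2}.$$

Letting $n\to\infty$, we find $\langle e_\lambda,e_\mu\rangle\le0$. The vectors $e_\lambda=(\lambda-c)^{-1}(T-cI)e_\lambda$ with $|\lambda-c|\ge\varepsilon$ thus lie in a relatively compact set and are at mutual distance at least $\sqrt2$. Hence there are only finitely many of them. So $\sigma(T)$ is countable and Theorem 3 applies.

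In $\mathbb R^d$ there are at most $2d$ unit vectors with pairwise nonpositive inner products [**12**]. This gives the last statement.

We mention three consequences.

First, let $T$ be a continuous, homogeneous, totally monotone map of $\mathbb R^d$, with eigenvalues $\lambda_1>\dots>\lambda_r$. The iteration of [**11**],

$$x_n=(1-\alpha_n)x_{n-1}+\alpha_n(u-Tx_{n-1}),$$

with $x_0=0$ and $\alpha_n=(1+\lambda_n)^{-1}$, solves $x+Tx=u$ exactly in $r\le2d$ steps. Indeed, the function $\pi_n(\lambda)=\prod_{j\le n}(1-\alpha_j(1+\lambda))$ takes values in $[0,1]$ on $\sigma(T)$, and $\pi_r$ vanishes there. By Lemma 1 and induction, $x_n=[g_n]u$ with $g_n=(1-\pi_n)/(1+\lambda)$.

Second, let $B$ be a maximal monotone operator whose resolvent $J=(I+B)^{-1}$ is homogeneous, compact and totally monotone. Then $J$ is a nonexpansive gradient of a convex function, so $B$ is a subdifferential by Moreau's characterization of proximal maps [**10**]. Moreover, every vector in the domain of $B$, which is the range of $J$, is an orthogonal sum of eigenvectors of $B$.

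Third, let $V$ be a homogeneous Lipschitz vector field on $\mathbb R^d$ whose flow maps $S_t$, $t\ge0$, are monotone. Each $S_t$ is then totally monotone, and hence a gradient. So $V=\lim_{t\downarrow0}(S_t-I)/t$ is a gradient.

REMARK 1. Conical decompositions need not come from orthogonal subspaces. In the plane, three sectors of angle $\pi/6$ separated by gaps of angle $\pi/2$ form one. Another consists of the positive and the negative semidefinite cones in the space of symmetric matrices.

REMARK 2. The hypotheses of continuity and homogeneity cannot be omitted, even in the plane, and no fixed number of monotone iterates is enough.

A homogeneous selection of closest points on the union of three rays at mutual angles $2\pi/3$ is monotone and idempotent. It is discontinuous, and its fixed points do not form a convex set.

Next let $Tx=x+a+h(x)$, where $\|a\|>3$ and $h$ is smooth, supported in the unit disc, not a gradient, and satisfies $\|h\|\le1$ and $\|Dh\|\le1$. An orbit meets the disc at most once. Hence $DT^n$ is always $I$ or a value of $I+Dh$, and $T$ is totally monotone. But $T$ is not a gradient.

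Finally, the rotation through the angle $\pi/(2n)$ has its first $n$ iterates monotone and is not a gradient.

REMARK 3. We have not been able to remove the countability hypothesis from Theorem 3, although the linear Theorem 1 needs none. Lemma 4 and formula (7) use only the density of the regular numbers. This density holds for any spectrum when $H$ is separable, since each of the monotone functions $\lambda\mapsto\operatorname{dist}(x,K_\lambda)$ has only countably many discontinuities. Thus every continuous, homogeneous, totally monotone map of a separable Hilbert space determines an increasing family of invariant cones $K_\lambda$ with $P_{K_\lambda}P_{K_\mu}=P_{K_{\min(\lambda,\mu)}}$. Whether $T$ is always equal to Zarantonello's integral $\int\lambda\,dP_{K_\lambda}$ remains an open question.
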